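\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Drop}{\operatorname{Drop}}
\newcommand{\Low}{\operatorname{Low}}
\newcommand{\Delete}{\operatorname{Delete}}

\title{Minimal Connected Dominating Sets and Connected Hitting Sets
in Near-Optimal Distributed Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A connected dominating set is minimal if none of its proper subsets is a connected dominating set. Kutten, Nanongkai, Pandurangan and Robinson [DISC 2014] proved that finding one takes $\tilde\Omega(D+\sqrt n)$ rounds in the CONGEST model, on networks with $n$ nodes and diameter $D$. Their upper bound is larger by a factor of at least $D$, and they asked whether the lower bound can be matched.

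We give a randomized algorithm that runs in $\tilde O(D+\sqrt n)$ rounds, and in $\tilde O(D)$ rounds on networks that exclude a fixed minor. It can start from any connected dominating set and returns a minimal subset of it. Hence a solution that is both minimal and within an $O(\log n)$ factor of the minimum size can be found in $\tilde O(D+\sqrt n)$ rounds.

The same round bounds hold for a much more general task: pruning a connected set that meets every hyperedge of a hypergraph to a minimal such set. The dimension is arbitrary. We assume that each hyperedge is stored at a node adjacent or equal to all its members, and that each link serves $O(1)$ hyperedges. On a randomized PRAM no such assumption is needed, and the task takes polylogarithmic time and nearly linear work.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many symmetry breaking problems ask for a solution from which nothing can be removed, or to which nothing can be added. In the best understood examples, such as maximal independent set (MIS) in graphs, two decisions can conflict only when they are made by neighbors. A connectivity requirement changes this. Any one node of a long cycle can be removed without disconnecting it, but two distant nodes cannot both be removed. A general graph may have exponentially many minimal separators, and each is a conflict among nodes that may be far apart.

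The \emph{minimal connected dominating set} (MCDS) problem combines these global conflicts with local ones. It asks for a connected backbone that dominates the network and has no superfluous node. Kutten, Nanongkai, Pandurangan and Robinson~\cite{KNPR} introduced it as an application of hypergraph MIS. In the CONGEST model they proved a lower bound\footnote{The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$. An event holds with high probability (w.h.p.) if it fails with probability at most $n^{-c}$, for any desired constant $c$.} of $\tilde\Omega(D+\sqrt n)$ rounds and an upper bound of
\[
\tilde O\bigl(D\,(D\min\{\Delta^{\epsilon},n^{o(1)}\}+\sqrt n)\bigr),
\]
where $\Delta$ is the maximum degree and $\epsilon>0$ is any constant. This upper bound is at least linear in $n$ once $D\ge\sqrt n$. They asked for an algorithm that matches the lower bound. We know of no later improvement.

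Approximating the \emph{minimum} connected dominating set is much better understood~\cite{Dubhashi,Ghaffari,DKM}. In particular, Ghaffari~\cite{Ghaffari} finds an $O(\log n)$-approximation in $\tilde O(D+\sqrt n)$ rounds, even with node weights. An approximate solution may still contain many superfluous nodes, however, and they cannot all leave at once. We show that minimality can be imposed on any solution within the same time.

\subsection{Main Results}

\noindent\textbf{Minimal connected dominating sets.}
Our first result answers the question of~\cite{KNPR}.

\begin{theorem}\label{thm:mcds}
Let $G$ be a connected network with $n$ nodes and diameter $D$, and let $R$ be any connected dominating set of $G$, for instance $R=V(G)$. A randomized CONGEST algorithm finds, w.h.p., a minimal connected dominating set contained in $R$ in $\tilde O(D+\sqrt n)$ rounds. If $G$ excludes a fixed minor, $\tilde O(D)$ rounds suffice.
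\end{theorem}

Both bounds are optimal in the worst case up to polylogarithmic factors: the first by the lower bound above, and the second because cycles require $\Omega(D)$ rounds~\cite{KNPR}. Neither depends on the diameter of $G[R]$, which can be $\Omega(n)$ even when $D=2$.

\medskip\noindent\textbf{Minimal connected hitting sets.}
Let $\cH$ be a nonempty family of subsets of $V(G)$, called hyperedges. A \emph{connected hitting set} is a node set that induces a connected subgraph and meets every hyperedge. Closed neighborhoods give connected dominating sets, singletons give the node sets of Steiner trees, and general hyperedges give the node sets of group Steiner trees.

We say that $\cH$ is \emph{locally stored} if every hyperedge is known to a \emph{host} node that is equal or adjacent to each of its members, and every link joins host and member for only $O(1)$ hyperedges. Closed neighborhoods, singletons and the edges of $G$ are locally stored. So is any hypergraph in the server-client representation of~\cite{KNPR}, in which the network is the incidence graph.

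\begin{theorem}\label{thm:general}
Let $R$ be a connected hitting set of $\cH$. An inclusion-minimal connected hitting set contained in $R$ can be found w.h.p.
\begin{enumerate}
\item if $\cH$ is locally stored, in $\tilde O(D+\sqrt n)$ CONGEST rounds, and in $\tilde O(D)$ rounds when $G$ excludes a fixed minor;
\item for every explicitly given $\cH$, in $\polylog s$ time and $s\polylog s$ work on a randomized PRAM, where $s=n+|E(G)|+\sum_{e\in\cH}|e|$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:apps} lists some consequences for standard graph problems.

\subsection{Technical Overview and Other Related Work}

The algorithm of~\cite{KNPR} sweeps a breadth-first tree from the leaves to the root and solves one hypergraph MIS instance per layer. The layers must be handled in order, which costs a factor of $D$. We use such a sweep only inside clusters of radius $O(\log n)$, obtained by the method of Miller, Peng and Xu~\cite{MPX,MPVX}.

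Sweeping the clusters may delete nothing, as on a long cycle. Its purpose is structural. We prove that afterwards, with few exceptions, each node that is still removable has only two sides and so behaves like an \emph{edge}. Any set of edges outside a spanning tree can be deleted together without harming connectivity. We therefore take a minimum spanning tree under random weights and delete as much of its complement as domination permits. A counting argument over $2$-edge cuts shows that $O(\log^2n)$ repetitions settle all these edges. Altogether, MCDS reduces to $O(\log^3n)$ hypergraph MIS computations (Section~\ref{sec:mcds}). The pattern of making a graph nearly a tree and then treating its degree-two nodes is familiar from Laplacian solvers~\cite{ST}.

For general hitting sets a cut vertex need not be indispensable, because everything behind it might be discarded. Section~\ref{sec:general} reduces this case to $O(\log n)$ instances in which domination is also required.

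Minimal hitting set, the complement of hypergraph MIS, is a special case of Theorem~\ref{thm:general}: add a mandatory node adjacent to all others. So we need hypergraph MIS in polylogarithmic parallel time, a problem raised in~\cite{KR}. The published bounds that we know do not suffice. The work of Beame and Luby~\cite{BL}, Kelsen~\cite{Kelsen} and Harris~\cite{Harris} gives polylogarithmic time for fixed dimension. Kuhn and Zheng~\cite{KZ} treat linear hypergraphs, and Balliu et al.~\cite{BBKO} treat the LOCAL model. Moreover, our hypernodes and hyperedges are simulated by large connected node sets, which can exchange only aggregates. Section~\ref{sec:mis} gives a self-contained subroutine for this setting. It uses the dimension reduction and the hypergraph matching algorithm of~\cite{KNPR}. The union bounds in Lemmas~\ref{lem:batch} and~\ref{lem:edges} are sample compression arguments in the sense of~\cite{FW}.

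Our communication relies on low-congestion shortcuts~\cite{GH16,GH21} and on the aggregation tools of~\cite{ZGYHS,GZ}. Related minimality problems include edge-minimal $2$-connected spanning subgraphs, studied in parallel by Kelsen and Ramachandran~\cite{KelR}, and minimal sets of connectors for a dominating set, maintained dynamically by Hjuler et al.~\cite{HIPS}.

\section{Preliminaries}\label{sec:prelim}

The network $G=(V,E)$ is connected, and its nodes have distinct $O(\log n)$-bit identifiers. In each round of the CONGEST model, every link carries $O(\log n)$ bits. Each node knows whether it is in $R$ and must learn whether it is in the output. We write $N[v]$ for the closed neighborhood of $v$, and $S+v$, $S-v$ for $S\cup\{v\}$, $S\setminus\{v\}$. A \emph{$p$-sample} of a set contains each element independently with probability $p$. We analyze random reals as exact; truncating them to $O(\log n)$ bits leaves the execution unchanged w.h.p.

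In an \emph{aggregation}, some links are marked and each node holds an $O(\log n)$-bit value. Each node learns the sum, minimum or maximum of the values in its component of the marked subgraph. A \emph{step} is one CONGEST round or one aggregation. An aggregation is a special case of a round of the Minor-Aggregation model~\cite{ZGYHS,GZ}, so the following is known.

\begin{lemma}[\cite{GH16,GH21,ZGYHS,GZ}]\label{lem:sim}
A step can be performed w.h.p. in $\tilde O(D+\sqrt n)$ rounds, and in $\tilde O(D)$ rounds if $G$ excludes a fixed minor.
\end{lemma}

It therefore suffices to give algorithms that take $\polylog n$ steps.

Let $G[S]$ be connected, with a root $\rho\in S$. For $v\in S-\rho$, let $B(v)$ be the set of nodes \emph{behind} $v$, that is, the union of the components of $G[S-v]$ that do not contain $\rho$. Put $\bar B(v)=B(v)+v$. The sets $\bar B(v)$ are the subtrees of the dominator tree. Each is connected in $G$, any two are nested or disjoint, and $u\in\bar B(v)$ implies $B(u)\subseteq B(v)$.

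\begin{lemma}\label{lem:tools}
The following can be computed in $\polylog n$ steps: a minimum spanning tree of $G[S]$ rooted at $\rho$, with a preorder numbering; the cut vertices of $G[S]$; for every $v$, an aggregate over $B(v)$; and for every $u$, an aggregate over $\{v:u\in B(v)\}$.
\end{lemma}
\begin{proof}
Bor\r{u}vka's algorithm takes $O(\log n)$ steps. Rooting a tree and computing all subtree and ancestor aggregates takes $\polylog n$ steps~\cite[Section~4.2 and Appendix~A]{GZ}. Given the subtree sizes, each parent assigns offsets to its children, and the preorder numbers are ancestor sums of these offsets.

Tarjan and Vishkin~\cite{TV} partition the tree edges into blocks (biconnected components) by taking the components of an auxiliary graph. That graph is defined by preorder numbers and by subtree sizes, minima and maxima. When each tree edge is identified with its lower endpoint, it is a subgraph of $G$, so one aggregation labels the blocks. A node is a cut vertex exactly when its tree edges lie in more than one block. Finally, $B(v)$ is the union of the subtrees of those children $w$ for which $vw$ and the parent edge of $v$ lie in different blocks. So the last two tasks are subtree and ancestor aggregates.\qed
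\end{proof}

We call a connected hitting set \emph{feasible}. For feasible $S$, the set of \emph{removable} nodes is
\[
U(S)=\{v\in S: S-v\text{ is feasible}\}.
\]
A node is removable unless it is a cut vertex of $G[S]$ or the only member of $S$ in some hyperedge. Thus $U(S)$ can be computed in $\polylog n$ steps when $\cH$ is locally stored.

\section{Hypergraph MIS on Super-Nodes}\label{sec:mis}

\begin{definition}
A hypergraph $(\Omega,\cE)$ with nonempty hyperedges is \emph{embedded} in $G$ if each hypernode and each hyperedge is simulated by a connected set of nodes, its \emph{territory}, as follows. The territories with more than one node are divided into $O(1)$ families of pairwise disjoint sets. Each incidence $v\in e$ has at least one known \emph{contact}, which is a node shared by the two territories or a link between them. Each link is a contact for $O(1)$ incidences.
\end{definition}

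In $O(1)$ steps, every hyperedge can learn the minimum or maximum of values held by its members, and every hypernode can do the same for its hyperedges. Apart from global broadcasts and termination tests, this is the only communication used in this section. A set of hypernodes is \emph{independent} if it contains no hyperedge.

\begin{theorem}\label{thm:mis}
There is a randomized algorithm that outputs an MIS of any embedded hypergraph of size $n^{O(1)}$ and takes $\polylog n$ steps w.h.p.
\end{theorem}

Fix $m=n^{O(1)}$ with $m\ge n+|\Omega|+|\cE|$. The algorithm grows an independent set $I$. A hypernode $v\notin I$ is \emph{free} if $I+v$ is independent, and \emph{blocked} otherwise. For a set $W$ of free hypernodes, let
\[
\cE_I[W]=\{e\setminus I: e\in\cE,\ e\subseteq I\cup W\}.
\]
A set $J\subseteq W$ can be added to $I$ exactly when it is independent in $\cE_I[W]$.

As in~\cite{KNPR}, it suffices to treat dimension (maximum hyperedge size) $r=O(\log m)$. Indeed, let $W$ be a $\frac12$-sample of the free hypernodes. Then $\cE_I[W]$ has dimension $O(\log m)$ w.h.p. After an MIS of it is added to $I$, no member of $W$ is free. So $O(\log m)$ repetitions suffice w.h.p. From now on the dimension is at most $r$.

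\subsection{Algorithm}

Let $\Drop(W)$ be the set of hypernodes covered by the maximal matching of $\cE_I[W]$ that Luby's algorithm~\cite{Luby,KNPR} produces. In that algorithm, the remaining hyperedges repeatedly draw random priorities. A hyperedge joins the matching if it has the smallest priority at each of its members, and the hyperedges that meet it are discarded. This takes $O(\log m)$ steps w.h.p. By maximality, $W\setminus\Drop(W)$ can be added to $I$.

Let $L=\lceil\log_2(2m)\rceil$ and $p_j=2^{j-L}$ for $0\le j\le L$. We repeat the following \emph{iteration} until no hypernode is free.

\begin{enumerate}
\item Let $A_{-1}=A_0$ be the set of free hypernodes.
\item For $j=1,\dots,L$, perform $\Theta(\log m)$ independent trials. In a trial, color $A_{j-1}$ uniformly at random with $1/p_j$ colors and compute $\Drop(W)$ for every color class $W$. Let $A_j$ consist of the members of $A_{j-1}$ that are dropped in at most $3/8$ of the trials.
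\item Choose $j\in\{0,\dots,L\}$ uniformly. Take a fresh $p_j$-sample $W$ of $A_{j-1}$ and add $W\setminus\Drop(W)$ to $I$.
\end{enumerate}

The color classes of a trial share no hypernode and no hyperedge, so one run of the matching algorithm handles all of them. A hyperedge learns whether it takes part from the smallest and largest color of its members outside $I$, and from whether any of them is uncolored. An iteration thus takes $O(\log^3m)$ steps w.h.p.

For $v\in A_{j-1}$, let $z_j(v)=\Pr[v\in\Drop(W)\mid v\in W]$, where $W$ is a $p_j$-sample of $A_{j-1}$. The color class of $v$ in a trial has exactly this conditional distribution. By Hoeffding's inequality, w.h.p., for all $j$,
\begin{equation}\label{eq:est}
z_j(v)\le\tfrac12\ \text{ for } v\in A_j,
\qquad
z_j(v)\ge\tfrac14\ \text{ for } v\in A_{j-1}\setminus A_j .
\end{equation}
For $j=0$ this holds because a free hypernode that is sampled alone is not dropped, so $z_0(v)\le mp_0\le\frac12$.

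\subsection{A Potential Function}

The quantities in this subsection appear only in the analysis. For independent $I$ and any $W\subseteq\Omega$, let $x(I,W)$ be the point of least Euclidean norm in the nonempty closed convex set
\[
\Bigl\{x\in\mathbb{R}_{\ge0}^{\Omega}:\ x_v=0\text{ for all }v\in I,\ \ \sum_{v\in e}x_v\ge1\text{ for all }e\in\cE\text{ with }e\subseteq I\cup W\Bigr\}.
\]
Its entries lie in $[0,1]$ and vanish outside $W\setminus I$. The convex set shrinks as $I$ and $W$ grow. The least-norm point $x$ of a convex set satisfies $\langle x,x'-x\rangle\ge0$ for every $x'$ in the set. Hence, for independent $I\subseteq I'$ and for $W\subseteq W'$,
\begin{equation}\label{eq:proj}
\|x(I',W')\|^2\ \ge\ \|x(I,W)\|^2+\|x(I',W')-x(I,W)\|^2 .
\end{equation}
With $W$ a $p$-sample of $\Omega$, define
\[
y^p_v(I)=\bigl(\E\,[x_v(I,W+v)^2]\bigr)^{1/2},
\qquad
\Psi_p(I)=\sum_{v\in\Omega}y^p_v(I)^2=\frac1p\,\E\|x(I,W)\|^2 .
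\]
We have $y^p_v(I)=0$ for $v\in I$, and $y^p_v(I)=1$ for blocked $v$. For free $v$ we have $y^p_v(I)^2\le mp$, since $x(I,\{v\})=0$.

\begin{lemma}\label{lem:pot}
(a) If $I\subseteq I'$ are independent, then $\Psi_p(I')-\Psi_p(I)\ge\sum_v\bigl(y^p_v(I')-y^p_v(I)\bigr)^2$.

\noindent (b) If $v$ is free, then $\Psi_p(I+v)-\Psi_p(I)\ge y^p_v(I)^2/p$.
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:proj}, the difference is at least
\[
\frac1p\,\E\|x(I',W)-x(I,W)\|^2=\sum_v\E\bigl[(x_v(I',W+v)-x_v(I,W+v))^2\bigr].
\]
Apply the triangle inequality in $L^2$ to each term.

(b) The vector $x(I+v,W)$ equals $x(I+v,W+v)$ and vanishes at $v$. Using~\eqref{eq:proj} twice,
\[
\|x(I+v,W)\|^2\ge\|x(I,W+v)\|^2+x_v(I,W+v)^2\ge\|x(I,W)\|^2+x_v(I,W+v)^2 .
\]
Take expectations and divide by $p$.\qed
\end{proof}

The next lemma shows that the gains in (b) add up when a large part of a random sample joins $I$, however that part is chosen.

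\begin{lemma}\label{lem:batch}
Let $p=2q$ and $\gamma>0$. Let $Z$ be a set of free hypernodes with $y^p_v(I)\ge\gamma$ for all $v\in Z$, and let $W$ be a $q$-sample of $Z$. Let $J\subseteq W$ be any random set such that $I\cup J$ is always independent and $\E|J|\ge q|Z|/2$. Then
\[
g:=\E[\Psi_p(I\cup J)-\Psi_p(I)]\ \ge\ \gamma^2|Z|/224 .
\]
\end{lemma}
\begin{proof}
Give each $v\in Z$ a uniform time $\sigma_v\in[0,1]$, independently of everything else. Let $J_t$ and $W_t$ be the members of $J$ and $W$ with time less than $t$. Whenever $I\cup J'$ is independent, put
\[
\Low(J')=\{v\in Z:y^p_v(I\cup J')<\gamma/2\}.
\]
By Lemma~\ref{lem:pot}(a), $\Psi_p$ is monotone and $\E|\Low(J_t)|\le4g/\gamma^2$.

Fix $t$ and condition on $W_t$. The other members of $Z$ lie in $W$ independently, each with probability at most $q$. So for each fixed $J'\subseteq W_t$ with $I\cup J'$ independent, the variable
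\[
\xi(J')=|\Low(J')\cap(W\setminus W_t)|-2q\,|\Low(J')|
\]
satisfies $\E\exp(\xi(J'))\le1$. There are at most $2^{|W_t|}$ such sets, and $J_t$ is one of them. By Jensen's inequality, $\E[\max_{J'}\xi(J')\mid W_t]\le|W_t|\ln 2$. Removing the conditioning gives
\[
\E|\Low(J_t)\cap(W\setminus W_t)|\le tq|Z|+8qg/\gamma^2 .
\]
Also $J\setminus J_t\subseteq W\setminus W_t$ and $\E|J\setminus J_t|\ge(1-t)q|Z|/2$. Hence for $t\le1/6$,
\begin{equation}\label{eq:good}
\E|J\setminus(J_t\cup\Low(J_t))|\ \ge\ q|Z|/4-8qg/\gamma^2 .
\end{equation}

Now add the members of $J$ to $I$ in order of time. Call $v\in J$ \emph{good} if $\sigma_v\le1/6$ and $v\notin\Low(J_{\sigma_v})$. The pair $(J,J_t)$ has the same law given $\sigma_v=t$ as given $\sigma_v\ge t$. Therefore
\[
\Pr[v\text{ is good}]\ \ge\ \int_0^{1/6}\Pr[v\in J\setminus(J_t\cup\Low(J_t))]\,dt .
\]
By Lemma~\ref{lem:pot}(b), each good hypernode raises $\Psi_p$ by at least $\gamma^2/(8q)$. Summing over $v$ and using~\eqref{eq:good}, we get $g\ge\gamma^2|Z|/192-g/6$, which is the claim.\qed
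\end{proof}

\begin{proof}[of Theorem~\ref{thm:mis}]
Let $f$ be the number of free hypernodes, and put
\[
\Phi(I)=\sum_{j=0}^L\bigl(|\Omega|-|I|-\Psi_{p_j}(I)\bigr)=\sum_{j=0}^L\ \sum_{v\text{ free}}\bigl(1-y_v^{p_j}(I)^2\bigr).
\]
Each term of the outer sum is nonincreasing as $I$ grows. Since $mp_0\le\frac12$, we have $f/2\le\Phi\le(L+1)f$. Consider one iteration, and condition on sets $A_j$ that satisfy~\eqref{eq:est}.

If $|A_L|\ge f/2$, then the choice $j=L$ adds at least $f/4$ hypernodes in expectation, and $\Phi$ falls by at least as much.

Otherwise $|A_j\setminus A_{j+1}|\ge f/(2L)$ for some $0\le j<L$. Let $p=p_{j+1}$ and let $W$ be a $p$-sample of $\Omega$. By~\eqref{eq:est}, $\E|\Drop(W\cap A_j)|\ge pf/(8L)$. The hyperedges of the matching are disjoint subsets of $A_j$. Each has at most $r$ members and has weight at least $1$ under $x(I,W)$. Thus
\[
\frac{pf}{8Lr}\ \le\ \E\sum_{v\in A_j}x_v(I,W)\ \le\ p\sum_{v\in A_j}y^p_v(I).
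\]
Put $\gamma=1/(16Lr)$ and $Z=\{v\in A_j:y_v^p(I)\ge\gamma\}$. The last sum is at most $|Z|+\gamma f$, so $|Z|\ge\gamma f$. If the iteration chooses this $j$, then by~\eqref{eq:est} each member of $Z$ is added with probability at least $p_j/2$. Lemma~\ref{lem:batch}, applied to the added members of $Z$, shows that $\Psi_p$ rises by at least $\gamma^3f/224$ in expectation.

In both cases the useful $j$ is chosen with probability $1/(L+1)$. So an iteration reduces $\Phi$ by $\Omega(\Phi/(r^3L^5))$ in expectation. By Markov's inequality, after $O(r^3L^6)$ iterations we have $\Phi<\frac12$ w.h.p., and then no hypernode is free.\qed
\end{proof}

\section{Distributed Algorithm for Minimal Connected Dominating Sets}\label{sec:mcds}

Call an instance $(\cH,R)$ \emph{dominating} if $N[v]\in\cH$ for every $v\in R$. This section proves the following theorem. With $\cH=\{N[v]:v\in V\}$ and Lemma~\ref{lem:sim}, it gives Theorem~\ref{thm:mcds}.

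\begin{theorem}\label{thm:dom}
Let $(\cH,R)$ be a dominating instance with $\cH$ locally stored and $R$ feasible. A minimal feasible subset of $R$ can be found w.h.p. using $O(\log^3n)$ MIS computations on embedded hypergraphs and $\polylog n$ further steps.
\end{theorem}

In a dominating instance, every subset of $R$ that contains a feasible set is feasible. Consequently, if $S'\subseteq S\subseteq R$ are feasible then $U(S')\subseteq U(S)$, and $S$ is minimal exactly when $U(S)=\emptyset$.

We start from $S=R$ and proceed in phases. A phase has three parts, described in the next three subsections, and reduces $|U(S)|$ by a constant factor in expectation. Nodes deleted from $S$ continue to relay messages.

We use the following operation. Suppose that $S$ meets every set of a family $\cF$, and let $X\subseteq S$. Then $\Delete(X,\cF)$ removes from $S$ an MIS of the hypergraph
\[
\bigl(X,\ \{e\cap S:e\in\cF,\ e\cap S\subseteq X\}\bigr).
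\]
Afterwards $S$ still meets every set of $\cF$, and each survivor of $X$ is the only member of $S$ in some set of $\cF$. Each hypernode is its own territory, and the territory of a hyperedge of $\cH$ is its host.

\subsection{Sweeping Low-Diameter Clusters}\label{sec:sweep}

Let $U=U(S)$ at the start of the phase. Form a graph $Q$ from $G[S]$ by contracting each component of $G[S\setminus U]$ to a \emph{super-node}. No two super-nodes are adjacent. We partition $Q$ by the following result.

\begin{lemma}[\cite{MPX,MPVX}]\label{lem:mpx}
In a connected graph with at most $n$ vertices, let each vertex $c$ draw an independent exponential variable $\delta_c$ of rate $\beta$. Assign each vertex $v$ to the center $c$ that maximizes $\delta_c-\operatorname{dist}(c,v)$. Each cluster contains a shortest path from each of its vertices to its center, and w.h.p. all these paths have length $O(\beta^{-1}\log n)$. A given ball of radius $d$ meets more than one cluster with probability at most $2d\beta$.
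\end{lemma}

We take $\beta=1/64$. The clusters and the distances to their centers are found by $O(\log n)$ rounds of propagating maxima in $Q$, each costing $O(1)$ steps. \emph{Layer} $i$ consists of the vertices at distance $i$ from their center. The nodes inside a super-node inherit its cluster and layer.

A vertex of $U$ is a \emph{boundary} vertex if it is within distance $2$ in $Q$ of another cluster. Let $P\subseteq U$ consist of the boundary vertices and of the centers that lie in $U$. The sweep will not delete these.

\begin{lemma}\label{lem:boundary}
(a) A path in $Q$ that starts at a vertex of $U$ in a cluster $C$ and leaves $C$ visits a boundary vertex of $C$ before it first leaves.

\noindent (b) $\E|P|\le|U|/8+1$.
\end{lemma}
\begin{proof}
(a) Let $ab$ be the first edge with $b\notin C$. If $a\in U$, then $a$ is a boundary vertex. Otherwise $a$ is a super-node. Its predecessor on the path then lies in $U\cap C$ and is within distance $2$ of $b$.

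(b) The expected number of boundary vertices is at most $4\beta|U|=|U|/16$. If there are at least two clusters, then by (a) every cluster whose center lies in $U$ contains a boundary vertex. Otherwise there is only one center.\qed
\end{proof}

\noindent\textbf{The sweep.}
Process the layers $i$ from the deepest one down to $i=1$, in all clusters simultaneously. For each cluster $C$, take the components $K$ of the subgraph induced by the surviving nodes of $C$ in all layers greater than $i$. Let $e_K$ be the set of nodes of $C$ in layer $i$ that are adjacent to $K$. With $X_i$ the part of $U\setminus P$ in layer $i$, perform
\[
\Delete\bigl(X_i,\ \cH\cup\{e_K:K\text{ as above}\}\bigr).
\]
The territory of $e_K$ is $K$, and these territories are disjoint. Let $S_1$ be the set left after the sweep. Let $Q_1$ be the surviving part of $Q$, and for each cluster $C$ let $C_1$ be the subgraph of $Q_1$ induced by the survivors of $C$.

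\begin{lemma}\label{lem:sweep}
The set $S_1$ is feasible and every $C_1$ is connected. Every $v\in U(S_1)\setminus P$ is a cut vertex of the graph $C_1$ that contains it.
\end{lemma}
\begin{proof}
Suppose that the surviving part of $C$ is connected before layer $i$ is processed. Then each $e_K$ is nonempty, so the operation is well defined. Afterwards each $K$ still has a neighbor in layer $i$ of $C$. Every survivor in layer $i$ reaches the center through the lower layers, which are intact. So by induction $C_1$ is connected. An edge of $Q$ between two clusters has super-nodes or boundary vertices as its endpoints, and therefore survives. Hence $Q_1$ is connected. The set $S_1$ meets all hyperedges by construction.

Let $v\in U(S_1)\setminus P$ lie in layer $i$. Then $v$ is a survivor of $X_i$. As $v$ is removable from $S_1$, it was not the only survivor of a hyperedge of $\cH$. So it was the only survivor of some $e_K$. Later deletions affect only lower layers, so $v$ separates $K$ from the center in $C_1$.\qed
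\end{proof}

\subsection{Finding Nodes That Behave Like Edges}\label{sec:select}

Put $U_1=U(S_1)$. Let $X_0$ be a $\frac12$-sample of $U_1$. Let $X$ be the set of nodes of $X_0$ that have no neighbor in $X_0$ and are adjacent to at most two components of $G[S_1\setminus X_0]$. Given $U_1$, this takes $O(1)$ steps. We show that $X$ is large.

\begin{lemma}\label{lem:count}
A connected simple graph in which only $\ell$ vertices are not cut vertices has at most $3\ell$ vertices of degree at least $3$.
\end{lemma}
\begin{proof}
We may assume that there are at least two vertices. Consider the tree whose nodes are all the vertices and all the blocks, with each block joined to its vertices. Its leaves are the $\ell$ non-cut vertices. The degrees $d\ge3$ in a tree with $\ell$ leaves satisfy $\sum(d-2)=\ell-2$, so they sum to at most $3\ell$. A vertex of degree at least $3$ in the graph lies in at least three blocks, or in a block with at least three vertices. In either case it is counted by this sum.\qed
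\end{proof}

\begin{lemma}\label{lem:select}
Given the outcome of the sweep, $\E|X|\ge(|U_1|-4|P|)/8$.
\end{lemma}
\begin{proof}
Let $T=U_1\cup P$. Call two vertices of $T$ \emph{linked} if they are joined by a path in $Q_1$ with no interior vertex in $T$. For a cluster $C$ that meets $T$, let $\Gamma_C$ be the simple graph on $T\cap C$ in which two vertices are adjacent if they are joined by such a path inside $C_1$. It is connected because $C_1$ is.

Let $v\in(U_1\setminus P)\cap C$. By Lemma~\ref{lem:boundary}(a), a path from $v$ that leaves $C$ has an interior vertex in $P$. So the vertices linked to $v$ are exactly its neighbors in $\Gamma_C$.

We claim that $v$ is a cut vertex of $\Gamma_C$. By Lemma~\ref{lem:sweep}, $C_1-v$ has at least two components. Since $v$ is removable, $Q_1-v$ is connected, so each of these components has an edge leaving $C$. Apply Lemma~\ref{lem:boundary}(a) to a path that runs from $v$ through the component and across that edge. It shows that each component contains a vertex of $P$. A path of $\Gamma_C-v$ between two such vertices in different components would give a walk between them in $C_1-v$, which is impossible. This proves the claim.

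Thus all non-cut vertices of $\Gamma_C$ lie in $P$. By Lemma~\ref{lem:count}, summed over the clusters, at least $|U_1|-4|P|$ vertices of $U_1\setminus P$ are linked to at most two vertices. Let $v$ be one of them. With probability at least $1/8$, the sample $X_0$ contains $v$ and no vertex linked to $v$. We show that $v\in X$ in this event.

A neighbor of $v$ in $X_0$ would be linked to $v$, so there is none. Let $w\in S_1$ be any neighbor of $v$. The graph $G[S_1-v]$ is connected and contains a vertex of $T$. Follow a path in it from $w$ until it first meets $T$. The endpoint is linked to $v$, and the path avoids $X_0$. So every neighbor of $v$ in $S_1$ lies in the same component of $G[S_1\setminus X_0]$ as one of at most two vertices.\qed
\end{proof}

\subsection{Settling the Edge-Like Nodes}\label{sec:edges}

No two nodes of $X$ are adjacent, and each is adjacent to one or two components of $G[S_1\setminus X]$. Starting from $S=S_1$, we repeat the following while $X'=X\cap U(S)$ is nonempty.

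\begin{enumerate}
\item Let $M$ be the multigraph whose vertices are the components of $G[S\setminus X']$ and whose edges are the nodes of $X'$. Each node joins the components adjacent to it, and is a loop if there is only one.
\item Give the edges of $M$ independent uniform weights in $(0,1)$. Let $Y$ be the set of edges outside the minimum spanning tree.
\item Perform $\Delete(Y,\cH)$.
\end{enumerate}

Only nodes of $X$ are deleted, so $S\setminus X'\supseteq S_1\setminus X$ and $M$ is well defined. For $J\subseteq X'$, the graph $G[S\setminus J]$ is connected exactly when $M-J$ is. Hence $S$ stays feasible.

To compute $Y$, give each edge of $G[S]$ the weight of its endpoint in $X'$, or weight $0$ if it has none. By Kruskal's rule, $Y$ consists of the nodes of $X'$ that are leaves of a minimum spanning tree of $G[S]$.

\begin{lemma}\label{lem:edges}
W.h.p. the loop ends after $O(\log^2n)$ repetitions.
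\end{lemma}
\begin{proof}
All edges of $M$ are removable nodes, so $M$ is connected and has no bridge. In such a graph, two edges form a cut exactly when they lie on the same cycles. This partitions $X'$ into \emph{series classes} $F_1,\dots,F_k$. We use the potential
\[
\phi=\sum_{i=1}^k(1+\ln|F_i|),\qquad k\le\phi\le k(1+\ln n).
\]

Let $w_i$ be the heaviest edge of $F_i$. The $w_i$ are independent, and each is uniform in its class. Any other edge of $F_i$ is the lighter edge of a $2$-edge cut, so it belongs to the minimum spanning tree. Contract all these other edges. The resulting multigraph has the $k$ edges $w_i$ and no cut with fewer than three edges. It therefore has a single vertex or minimum degree at least $3$, and its spanning trees have at most $2k/3$ edges. It follows that
\[
Y\subseteq\{w_1,\dots,w_k\}\qquad\text{and}\qquad|Y|\ge k/3 .
\]

Let $J\subseteq Y$ be the deleted set, and let $b_i$ be the fraction of $F_i$ that lies outside $U(S\setminus J)$. We claim that
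\begin{equation}\label{eq:b}
\Pr\Bigl[\sum_i b_i\ge k/200\Bigr]\ge\frac18 .
\end{equation}
For $\Lambda\subseteq\{1,\dots,k\}$ put $J_\Lambda=\{w_i:i\in\Lambda\}$. Say that $\Lambda$ \emph{pins} a node $v$ if $S\setminus(J_\Lambda+v)$ misses a hyperedge of $\cH$. Let $a_i(\Lambda)$ be the fraction of $F_i$ that $\Lambda$ pins. Call $\Lambda$ \emph{misleading} if it pins more than $0.3k+\sum_{i\notin\Lambda}a_i(\Lambda)$ of the nodes $w_i$ with $i\notin\Lambda$.

For a fixed $\Lambda$, condition on $J_\Lambda$. The remaining $w_i$ are pinned independently, with probabilities $a_i(\Lambda)$. By Hoeffding's inequality, $\Lambda$ is misleading with probability at most $e^{-0.18k}$. There are at most $(200e)^{k/200}\le e^{0.04k}$ sets with $|\Lambda|<k/200$. So with probability at least $1-e^{-0.14}>1/8$, none of them is misleading.

Assume that this happens, and let $\Lambda$ be the set with $J=J_\Lambda$. For $i\in\Lambda$ we have $b_i=1$, because the rest of $F_i$ become bridges. This settles the case $|\Lambda|\ge k/200$. Otherwise, by the maximality of $J$, the set $\Lambda$ pins all of $Y\setminus J$, which has more than $0.32k$ members. Since $\Lambda$ is not misleading and pinned nodes are not removable, $\sum_ib_i\ge\sum_{i\notin\Lambda}a_i(\Lambda)>0.02k$. This proves~\eqref{eq:b}.

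Two members of a class that both remain removable still form a cut. So each new class is a union of remainders of old classes. Replacing $F_i$ by its remainder lowers $\phi$ by at least $b_i$: we have $\ln(1-b_i)\le-b_i$ if $b_i<1$, and the whole term disappears if $b_i=1$. Merging classes does not raise $\phi$, since $1+\ln(a+b)\le2+\ln a+\ln b$ for $a,b\ge1$.

By~\eqref{eq:b}, a repetition lowers $\phi$ by at least $k/1600\ge\phi/(1600(1+\ln n))$ in expectation. Initially $\phi\le n$. After $O(\log^2n)$ repetitions we have $\phi<1$ w.h.p., and then $X'=\emptyset$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dom}]
Let $S_2$ be the set at the end of a phase. Then $U(S_2)\subseteq U_1\setminus X$ and $X\subseteq U_1\subseteq U$. By Lemmas~\ref{lem:select} and~\ref{lem:boundary}(b),
\[
\E|U(S_2)|\ \le\ \frac78|U|+\frac12\,\E|P|\ \le\ \frac{15}{16}|U|+\frac12 .
\]
This is at most $\frac{31}{32}|U|$ when $|U|\ge16$. So w.h.p. fewer than $16$ nodes are removable after $O(\log n)$ phases. We then delete one removable node at a time, recomputing $U(S)$, until none is left. W.h.p. each phase uses $O(\log n)$ MIS computations in the sweep and $O(\log^2n)$ in the loop. Everything else takes $\polylog n$ steps by Lemma~\ref{lem:tools}.\qed
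\end{proof}

\section{Distributed Algorithm for Minimal Connected Hitting Sets}\label{sec:general}

We now prove Theorem~\ref{thm:general}. Without domination, a cut vertex can become removable after other nodes are deleted, so $|U(S)|$ need not decrease. Call a feasible set $S$ \emph{trimmed} if every feasible subset of $S$ contains $S\setminus U(S)$. A trimmed set with $U(S)=\emptyset$ is minimal. We show how to obtain a trimmed set, and then how to halve its number of removable nodes.

First we fix a root. Number a spanning tree of $G[R]$ in preorder, and use binary search to find the shortest prefix that meets all hyperedges. This prefix is connected, and its last node $\rho$ is its only member in some hyperedge. Replace $R$ by the prefix. Now every feasible subset of $R$ contains $\rho$.

\subsection{Trimming}

\begin{lemma}\label{lem:trim}
Given a feasible $S\subseteq R$, a trimmed subset $S'\subseteq S$ can be found using $O(\log n)$ MIS computations on embedded hypergraphs and $\polylog n$ further steps.
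\end{lemma}
\begin{proof}
Throughout, $B(v)$ and $\bar B(v)$ refer to the original graph $G[S]$ with root $\rho$. We start from $S'=S$ and delete only sets of the form $B(z)$, keeping $S'$ a hitting set. Call $v\in S-\rho$ \emph{settled} if $S'\cap B(v)=\emptyset$ or if $S'\setminus B(v)$ misses a hyperedge. A settled node stays settled as $S'$ shrinks.

We maintain a set $A$ that contains all unsettled nodes, initially $A=S-\rho$. Write $a(v)=|A\cap\bar B(v)|$. For $j=\lfloor\log_2n\rfloor,\dots,0$ we run the following stage, with the invariant that $a(v)<2^{j+1}$ for all $v\in A$ at its start.

Call $v\in A$ \emph{large} if $a(v)\ge2^j$. Let $Z$ be the set of large nodes $z$ with no large node in $B(z)$. The sets $\bar B(z)$ for $z\in Z$ are connected and disjoint. Form a hypergraph on $Z$ with these sets as territories. For each $e\in\cH$ with $e\cap S'\subseteq\bigcup_{z\in Z}B(z)$, it has the hyperedge
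\[
\{z\in Z:e\cap S'\cap B(z)\ne\emptyset\},
\]
simulated by the host of $e$. Compute an MIS $J$, and delete $B(z)$ from $S'$ for all $z\in J$. By independence, $S'$ remains a hitting set.

For $z\in J$, every node of $\bar B(z)$ is now settled, because nothing remains behind it. For $z\in Z\setminus J$, maximality shows that $S'\setminus B(z)$ misses a hyperedge, so every $v$ with $z\in\bar B(v)$ is settled. Remove both kinds of nodes from $A$. Each large node $v$ had some $z\in Z$ in $\bar B(v)$. So $v$ has left $A$, or $a(v)$ has fallen by at least $2^j$. This restores the invariant. All the sets and counts in a stage are computed by Lemma~\ref{lem:tools}.

After the last stage, $a(v)<1$ for all $v\in A$, which forces $A=\emptyset$. So every node of $S-\rho$ is settled.

A simple path in $G[S]$ from $\rho$ to a node $u\in S'$ cannot enter a deleted set $B(z)$, since it would have to pass through $z$ twice. All such paths therefore lie in $S'$. In particular, $S'$ is connected.

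It remains to show that each $v\in S'\setminus U(S')$ lies in every feasible subset of $S'$. This is clear if $S'-v$ misses a hyperedge. Otherwise $v\ne\rho$, and $v$ separates some $u$ from $\rho$ in $G[S']$. By the previous paragraph it does so in $G[S]$ too, so $S'\cap B(v)\neq\emptyset$. As $v$ is settled, $S'\setminus B(v)$ misses a hyperedge. But a feasible subset of $S'-v$ would contain $\rho$ and so would lie in $S'\setminus B(v)$. Hence there is none.\qed
\end{proof}

\subsection{Reduction to Dominating Instances}

\begin{lemma}\label{lem:halve}
Let $S$ be trimmed. Let $S_1\subseteq S$ be a minimal connected hitting set of $\cH\cup\{N[u]:u\in S\}$, and let $S_2\subseteq S_1$ be feasible for $\cH$. Then $|U(S_2)|\le|U(S)|/2$, where $U(\cdot)$ refers to $\cH$.
\end{lemma}
\begin{proof}
We show that each $v\in U(S_2)$ is the only neighbor in $S_2$ of some $u\in S\setminus S_2$. The set $S_1-v$ contains $S_2-v$, so it meets every hyperedge of $\cH$. By the minimality of $S_1$, one of the following holds.
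\begin{itemize}
\item $G[S_1-v]$ is disconnected. The connected set $S_2-v$ lies in one component. Take for $u$ a neighbor of $v$ in another component.
\item $N[u]\cap S_1=\{v\}$ for some $u\in S$. Here $u\ne v$, because $v$ has a neighbor in $S_1$. So $u\notin S_1$, and this $u$ works.
\end{itemize}
Different nodes $v$ get different nodes $u$, so $|U(S_2)|\le|S\setminus S_2|$. The sets $U(S_2)$ and $S\setminus S_2$ are disjoint. Each of their members is avoided by some feasible subset of $S$, and so lies in $U(S)$ because $S$ is trimmed. Hence $2|U(S_2)|\le|U(S)|$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
Trim $R$ to get $S$. While $U(S)\ne\emptyset$, compute the set $S_1$ of Lemma~\ref{lem:halve} by Theorem~\ref{thm:dom}, trim it by Lemma~\ref{lem:trim}, and take the result as the new $S$. The added neighborhoods are locally stored and are discarded after each use. By Lemma~\ref{lem:halve} there are $O(\log n)$ repetitions, and the final set is minimal. With Theorem~\ref{thm:mis}, the total is $\polylog n$ steps w.h.p. Lemma~\ref{lem:sim} gives part~1.

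For part~2, take as the network the graph $G[R]$ together with one new host for each hyperedge, adjacent to its members in $R$. This network is connected and has size $O(s)$, and the hypergraph restricted to $R$ is locally stored in it. An aggregation is a connected components computation~\cite{SV} followed by sorting and prefix operations. The work of a node in a step consists of comparisons, sums and prefix sums over its links and hosted hyperedges. So each step takes $\polylog s$ time and $s\polylog s$ work.\qed
\end{proof}

\subsection{Applications to Standard Graph Problems}\label{sec:apps}

\begin{corollary}
Each of the following can be found w.h.p. in $\tilde O(D+\sqrt n)$ CONGEST rounds in a connected network with $n\ge3$ nodes.
\begin{enumerate}
\item A minimal connected dominating set whose weight is within $O(\log n)$ of the minimum, for positive polynomially bounded integer node weights.
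\item A spanning tree whose set of leaves is inclusion-maximal.
\item A minimal connected vertex cover.
\item Inside any connected set $R$, a minimal connected set containing given terminals of $R$. For two terminals this is a chordless path between them.
\item If the network is the incidence graph of a hypergraph, a minimal set of hyperedges that connects all hypernodes.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), let $R$ be the $O(\log n)$-approximation that Ghaffari's algorithm~\cite[Theorem~1.1]{Ghaffari} finds w.h.p. in $\tilde O(D+\sqrt n)$ rounds, and apply Theorem~\ref{thm:mcds}. For (2), take a spanning tree of an MCDS and attach all other nodes as leaves. The inner nodes of any spanning tree form a connected dominating set, so the leaf set is maximal. For (3), (4) and (5), apply Theorem~\ref{thm:general}. The hyperedges are, respectively, the edges of $G$, the terminals as singletons, and the hypernodes as singletons.\qed
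\end{proof}

\section{Concluding Remarks and Open Problems}

The worst-case randomized round complexity of MCDS in the CONGEST model is $\tilde\Theta(D+\sqrt n)$, the same as that of minimum spanning tree. The upper bound survives both an arbitrary starting solution and arbitrary locally stored hitting constraints. Since our algorithms use only $\polylog n$ local rounds and aggregations, they also speed up on any class of networks with faster aggregation.

The powers of $\log n$ in our bounds are large, mostly because of Section~\ref{sec:mis}, and we have not tried to reduce them. Our proofs of Theorem~\ref{thm:mis} and Lemma~\ref{lem:edges} rely on random sampling. Can MCDS be solved deterministically in $\tilde O(D+\sqrt n)$ rounds? Another question concerns fault-tolerant backbones: can a $2$-connected dominating set be pruned to a minimal one in the same time?

\begin{thebibliography}{99}

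\bibitem{BBKO} A. Balliu, S. Brandt, F. Kuhn, D. Olivetti. Distributed maximal matching and maximal independent set on hypergraphs. SODA 2023. arXiv:2211.01945.

\bibitem{BL} P. Beame, M. Luby. Parallel search for maximal independence given minimal dependence. SODA 1990.

\bibitem{DKM} J. Deurer, F. Kuhn, Y. Maus. Deterministic distributed dominating set approximation in the CONGEST model. PODC 2019. arXiv:1905.10775.

\bibitem{Dubhashi} D. Dubhashi, A. Mei, A. Panconesi, J. Radhakrishnan, A. Srinivasan. Fast distributed algorithms for (weakly) connected dominating sets and linear-size skeletons. J. Comput. Syst. Sci. 71, 2005.

\bibitem{FW} S. Floyd, M. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. Machine Learning 21, 1995.

\bibitem{Ghaffari} M. Ghaffari. Near-optimal distributed approximation of minimum-weight connected dominating set. ICALP 2014. arXiv:1404.7559.

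\bibitem{GH16} M. Ghaffari, B. Haeupler. Distributed algorithms for planar networks II: Low-congestion shortcuts, MST, and min-cut. SODA 2016.

\bibitem{GH21} M. Ghaffari, B. Haeupler. Low-congestion shortcuts for graphs excluding dense minors. PODC 2021. arXiv:2008.03091.

\bibitem{GZ} M. Ghaffari, G. Zuzic. Universally-optimal distributed exact min-cut. PODC 2022. arXiv:2205.14967.

\bibitem{Harris} D. G. Harris. Derandomized concentration bounds for polynomials, and hypergraph maximal independent set. SODA 2018. arXiv:1609.06156.

\bibitem{HIPS} N. Hjuler, G. F. Italiano, N. Parotsidis, D. Saulpic. Dominating sets and connected dominating sets in dynamic graphs. STACS 2019. arXiv:1901.09877.

\bibitem{KR} R. M. Karp, V. Ramachandran. Parallel algorithms for shared-memory machines. Handbook of Theoretical Computer Science, Vol.~A, 1990.

\bibitem{Kelsen} P. Kelsen. On the parallel complexity of computing a maximal independent set in a hypergraph. STOC 1992.

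\bibitem{KelR} P. Kelsen, V. Ramachandran. On finding minimal two-connected subgraphs. J. Algorithms 18, 1995.

\bibitem{KZ} F. Kuhn, C. Zheng. Efficient distributed computation of MIS and generalized MIS in linear hypergraphs. arXiv:1805.03357, 2018.

\bibitem{KNPR} S. Kutten, D. Nanongkai, G. Pandurangan, P. Robinson. Distributed symmetry breaking in hypergraphs. DISC 2014. arXiv:1405.1649.

\bibitem{Luby} M. Luby. A simple parallel algorithm for the maximal independent set problem. SIAM J. Comput. 15, 1986.

\bibitem{MPVX} G. L. Miller, R. Peng, A. Vladu, S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA 2015.

\bibitem{MPX} G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

\bibitem{SV} Y. Shiloach, U. Vishkin. An $O(\log n)$ parallel connectivity algorithm. J. Algorithms 3, 1982.

\bibitem{ST} D. A. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC 2004.

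\bibitem{TV} R. E. Tarjan, U. Vishkin. An efficient parallel biconnectivity algorithm. SIAM J. Comput. 14, 1985.

\bibitem{ZGYHS} G. Zuzic, G. Goranci, M. Ye, B. Haeupler, X. Sun. Universally-optimal distributed shortest paths and transshipment via graph-based $\ell_1$-oblivious routing. SODA 2022.

\end{thebibliography}
\end{document}
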